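# Auxiliary Principle and Iterative Algorithms for Coercive Set-Valued Mixed Variational-like Inequalities beyond the Contraction Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Deng solved a class of set-valued mixed variational-like inequalities in Hilbert space under a condition that keeps the Lipschitz constant of the set-valued term below the modulus of strong monotonicity. We show that this comparison is needed only modulo one real Lipschitz function, for instance only along a hyperplane. We assume Lipschitz data, coercivity, and a maximal monotonicity and stability condition on the $\eta$-subdifferential, all of which follow from their hypotheses. The values may be arbitrary nonempty closed bounded sets, and an auxiliary principle iteration with one additional real variable converges strongly. With $k$ functions in place of one, a solution still exists if the values meet small balls in $(k-2)$-connected sets. For the inclusion $Gu\in A(u)$ in dimension greater than $k$, with $G$ bounded, linear and invertible and $A$ of bounded range with such values, the critical Lipschitz constant is exactly the $(k+1)$st smallest singular value of $G$. For arbitrary closed values it is the second smallest.

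*Key Words:* mixed variational-like inequality; auxiliary principle technique; nonconvex values; iterative algorithm; singular values; existence; convergence.

## 1. INTRODUCTION

Variational-like inequalities arise when the difference $v-u$ in a variational inequality is replaced by a kernel $\eta(v,u)$. Huang and Deng [8] applied the auxiliary principle technique of Glowinski *et al.* [7] to a mixed problem of this kind, with set-valued mappings whose values need not be compact or convex. They proved existence and convergence under an inequality between the constants that makes their iteration contractive.

Later papers, among them Zeng *et al.* [16, 17] and Liu *et al.* [11], gave other algorithms and convergence criteria. The role of the smallness condition is best seen in the model inclusion
$$Gu\in A(u),\tag{1.1}$$
where $G$ is bounded, linear and invertible and $A$ is $\mu$-Lipschitz with bounded range. Nadler's theorem [14] and Arutyunov's coincidence theorem [2] give a solution when $\mu$ is less than the smallest singular value of $G$. Larger constants can be handled by topological methods under convexity, selection or compactness assumptions; see, for example, Rybiński [15]. We know of no earlier result that passes the smallest singular value for arbitrary closed values.

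On the other hand, single-valued semilinear equations have long been studied under a Lipschitz bound below the *second* eigenvalue, by reduction to one dimension. This goes back to Ambrosetti and Prodi [1] and Berger and Podolak [4]. The reduction relies on a unique, continuous branch of partial solutions, which a set-valued term with nonconvex, noncompact values does not supply.

In this paper we carry out a reduction that needs no such branch. For coercive problems satisfying Assumption 2.1 below, the smallness condition is imposed only modulo a Lipschitz mapping $\tau:H\to\mathbb R^k$, which may be nonlinear and may have any Lipschitz constant. For $k=1$ no further condition on the values is needed, and we construct a strongly convergent algorithm. For $k\ge2$ we prove existence under a local connectivity condition on the values. For (1.1) the resulting bound is best possible for every $k<\dim H$.

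Two further ideas are borrowed. The convergence proof uses an alternative between an invariant cone and geometric decay, familiar from inertial manifolds [6]. The counterexamples adapt the classical circle with a moving gap; see [3, Chap. 1].

## 2. PRELIMINARIES

Let $H\neq\{0\}$ be a real Hilbert space, $CB(H)$ the family of its nonempty closed bounded subsets, and $\mathcal H$ the Hausdorff metric. The Euclidean norm of $\mathbb R^k$ is written $|\cdot|$. Let $N,\eta:H\times H\to H$, $T,A:H\to CB(H)$ and $b:H\times H\to\mathbb R\cup\{+\infty\}$. We seek $u\in H$, $w\in T(u)$, $y\in A(u)$ with $b(u,u)<\infty$ and
$$\langle N(w,y),\eta(v,u)\rangle+b(u,v)-b(u,u)\ge0,\qquad\forall v\in H.\tag{2.1}$$
The $\eta$-subdifferential [5] of $b(u,\cdot)$ at $x$ is
$$M_u(x)=\{m\in H:\ b(u,v)\ge b(u,x)+\langle m,\eta(v,x)\rangle,\ \forall v\in H\}$$
if $b(u,x)<\infty$, and is empty otherwise. Thus (2.1) says that $-N(w,y)\in M_u(u)$.

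*Some Special Cases.* (I) For $\eta(v,u)=v-u$, problem (2.1) is a set-valued mixed variational inequality. Convex constraints are included, since $b$ may be infinite.

(II) If also $b=0$, $T(u)=\{Gu\}$ and $N(w,y)=w-y$, then (2.1) is (1.1).

**DEFINITION 2.1.** Let $\tau:H\to\mathbb R^k$. We call $T$ *strongly monotone modulo $\tau$*, with respect to the first argument of $N$ and with constant $\hat\alpha>0$, if
$$\langle N(w_1,y)-N(w_2,y),u_1-u_2\rangle\ge\hat\alpha\|u_1-u_2\|^2-|\tau(u_1)-\tau(u_2)|^2$$
for all $y,u_1,u_2\in H$ and $w_i\in T(u_i)$. For $\tau=0$ this is the strong monotonicity used in [8].

**DEFINITION 2.2.** Let $k\ge1$. We say that $A$ has *values of class $\mathcal C_k$* if there is $r_0>0$ with the following property. For every $u\in H$, every open ball $U$ of radius at most $r_0$ and every $0\le j\le k-2$, each continuous mapping of the sphere $\mathbb S^j$ into $A(u)\cap U$ is null-homotopic in $A(u)\cap U$.

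Class $\mathcal C_1$ imposes no condition. Class $\mathcal C_2$ means that the nonempty sets $A(u)\cap U$ are path connected. The values themselves need not be connected.

**ASSUMPTION 2.1.** There is a mapping $\tau:H\to\mathbb R^k$, Lipschitz with some constant $\omega\ge0$, such that the following hold.

(1) $N$ is Lipschitz in its two arguments with constants $\beta,\xi>0$. The mappings $T,A$ are $\mathcal H$-Lipschitz with constants $\nu,\mu>0$.

(2) $T$ is strongly monotone modulo $\tau$ with constant $\hat\alpha$.

(3) $I+\rho M_u$ is onto for all $u\in H$ and $\rho>0$. There is $\hat\gamma\ge0$ such that, whenever $m_i\in M_{u_i}(x_i)$,
$$\langle m_1-m_2,x_1-x_2\rangle\ge-\big(\hat\gamma\|u_1-u_2\|+|\tau(u_1)-\tau(u_2)|\big)\|x_1-x_2\|.$$

(4) (Coercivity.) There is a closed ball $D$, with center $x_0$ and radius $R>0$, such that
$$\langle N(w,y)+m,u-x_0\rangle\ge0$$
whenever $\|u-x_0\|=R$, $w\in T(u)$, $y\in A(u)$, $t>1$ and $m\in M_u(x_0+t(u-x_0))$.

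(5) $\xi\mu+\hat\gamma<\hat\alpha$.

For $\tau=0$ the next observation is well known; compare [10].

**LEMMA 2.1.** *Under* (1) *and* (2), *the set $N(T(u),y)$ consists of a single point $F(u,y)$. The mapping $F$ is $\beta\nu$-Lipschitz in $u$ and $\xi$-Lipschitz in $y$.*

*Proof.* Let $p,p'\in N(T(u),y)$ and $v_t=u+t(p'-p)$, $t>0$. By (1), there is $p_t\in N(T(v_t),y)$ with $\|p_t-p\|=O(t)$. By (2),
$$t\langle p_t-p',p'-p\rangle\ge-\omega^2t^2\|p'-p\|^2.$$
Dividing by $t$ and letting $t\to0$ gives $p=p'$. The Lipschitz bounds now follow from (1). ∎

*Remark 2.1.* Let (1) hold. The other conditions can be checked as follows.

(i) Suppose that $T$ is strongly monotone, and that the defining inequality holds with a constant $\alpha'$ whenever $u_1-u_2$ lies in a closed subspace $E$ of codimension $k$. Write $u_1-u_2=h'+h''$ with $h'\in E$ and $h''\perp E$. Passing through the point $u_2+h'$, we obtain
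$$\langle F(u_1,y)-F(u_2,y),u_1-u_2\rangle\ge\alpha'\|h'\|^2-2\beta\nu\|h'\|\|h''\|-\beta\nu\|h''\|^2.$$
By Young's inequality, (2) holds for any $0<\hat\alpha<\alpha'$, with $\tau$ a large multiple of the projection onto $E^\perp\cong\mathbb R^k$.

(ii) In case (I), let the functions $b(u,\cdot)$ be proper, convex and lower semicontinuous, with a common domain. Suppose that, for $x_1,x_2$ in this domain,
$$b(u_1,x_2)-b(u_1,x_1)+b(u_2,x_1)-b(u_2,x_2)\le\big(\hat\gamma\|u_1-u_2\|+|\tau(u_1)-\tau(u_2)|\big)\|x_1-x_2\|.$$
Then (3) follows from the existence of proximal points and by adding two subgradient inequalities. For $\tau=0$ this is the usual hypothesis on $b$; see [13].

(iii) Suppose that (2) and (3) hold with $\tau=0$ and constants $\alpha,\gamma_0$, and that for some $c_0,\mu_0\ge0$,
$$\|y\|\le c_0+\mu_0\|u\|,\qquad\forall u\in H,\ y\in A(u).\tag{2.2}$$
If $\xi\mu_0+\gamma_0<\alpha$, then (4) holds for large $R$. Indeed, choose $x_0$ and $m_0\in M_0(x_0)$. For the points occurring in (4),
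$$\langle m-m_0,u-x_0\rangle\ge-\gamma_0\|u\|R,\qquad\langle F(u,y)-F(x_0,0),u-x_0\rangle\ge\alpha R^2-\xi\|y\|R.$$
Hence the expression in (4) is at least $(\alpha-\xi\mu_0-\gamma_0)R^2-O(R)$. One can always take $\mu_0=\mu$ in (2.2), and $\mu_0=0$ if $A$ has bounded range.

We next relate Assumption 2.1 to [8, Theorem 4.1]. The hypotheses of that theorem include the following, which we call (HD):

- Condition (1) holds, and $T$ is strongly monotone with constant $\alpha>0$.
- $\eta(u,v)=-\eta(v,u)$, $\langle\eta(u,v),u-v\rangle\ge\sigma\|u-v\|^2$ and $\|\eta(u,v)\|\le\delta\|u-v\|$, where $\sigma,\delta>0$. We use the sign convention of [8, (4.9)].
- The functions $v\mapsto\langle N(x,y),\eta(u,v)\rangle$ are concave.
- $b$ is real-valued, linear in $u$ and convex in $v$, and $b(u,v)\le\gamma\|u\|\|v\|$.

That theorem also requires
$$\beta\nu\sqrt{1-2\sigma+\delta^2}+\gamma+\delta\xi\mu<\alpha.\tag{2.3}$$

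**LEMMA 2.2.** *Under* (HD), *condition* (3) *holds with $\tau=0$ and $\hat\gamma=\gamma/\sigma$. If* (2.3) *holds too, then $\xi\mu+\gamma/\sigma<\alpha$.*

*Proof.* The mapping $F(\cdot,0)$ is strongly monotone and Lipschitz, hence onto. So $\langle p,\eta(u,\cdot)\rangle$ is concave for every $p\in H$. Using both $p$ and $-p$, and antisymmetry, we see that $\eta$ is affine in each variable.

Put $Lv=\eta(v,0)$. Then $Q(v,u)=\eta(v,u)-Lv+Lu$ is bilinear and $Q(u,u)=0$. Since $\eta(u+h,u)=Lh+Q(h,u)$ is bounded in $u$, we have $Q=0$. Thus $\eta(v,u)=L(v-u)$, and the Lax–Milgram lemma shows that $L$ is invertible with $\|L^{-1}\|\le1/\sigma$.

Both $b(u,\cdot)$ and $b(-u,\cdot)=-b(u,\cdot)$ are convex, and $|b(u,v)|\le\gamma\|u\|\|v\|$. Hence $b(u,v)=\langle Bu,v\rangle$ with $B$ linear and $\|B\|\le\gamma$. Therefore $M_u(x)=\{(L^*)^{-1}Bu\}$, which gives (3).

Finally, $\alpha\le\beta\nu$ and $\sigma\le\delta$. So (2.3) implies
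$$\gamma+\sigma\xi\mu<\alpha(1-|1-\sigma|)\le\alpha\sigma.\qquad∎$$

**EXAMPLE 2.1.** Let $\eta(v,u)=v-u$ and $N(w,y)=w-y$, and let $A$ be $\mu$-Lipschitz. In both cases below, Assumption 2.1 holds with $k=1$ and $x_0=0$ as soon as $\mu<\hat\alpha$.

(a) Let $b=0$ and $T(u)=\{\phi(\|u\|)u/\|u\|\}$, $T(0)=\{0\}$. Here $\phi$ is $\nu$-Lipschitz, $\phi(0)=0$ and $\phi(r)\ge\hat\alpha r$. This Kirchhoff-type operator need not be monotone. If $u_1,u_2$ have norms $r,r'$ and enclose an angle $\vartheta$, the inner product in Definition 2.1 equals
$$(\phi(r)-\phi(r'))(r-r')+(\phi(r)r'+\phi(r')r)(1-\cos\vartheta).$$
This is at least $\hat\alpha\|u_1-u_2\|^2-(\hat\alpha+\nu)(r-r')^2$, so we may take $\tau(u)=\sqrt{\hat\alpha+\nu}\,\|u\|$.

(b) Let $T$ be Lipschitz and strongly monotone with constant $\hat\alpha$. Let $b(u,v)=f(u)h(v)$, where $h\le\|\cdot\|$ is a seminorm and $f\ge0$ is Lipschitz. Take $\tau=f$ and $\hat\gamma=0$, and note that $\langle m,u\rangle\ge0$ in (4). The Lipschitz constant of $f$ is unrestricted.

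We shall use two published results.

**LEMMA 2.3** (Kirszbraun–Valentine [9]). *A Lipschitz mapping from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant.*

**LEMMA 2.4** (Michael [12, Theorem 1.2]). *Let $X$ be a compact metric space of dimension at most $n+1$, where $n\ge0$, and let $Y$ be completely metrizable. Let $\Phi$ be a lower semicontinuous mapping from $X$ to the nonempty closed $n$-connected subsets of $Y$. Suppose that each neighborhood $U$ of each point of $Y$ contains a neighborhood $V$ of that point such that, for all $x\in X$ and $j\le n$, every continuous mapping $\mathbb S^j\to\Phi(x)\cap V$ is null-homotopic in $\Phi(x)\cap U$. Then $\Phi$ has a continuous selection.*

## 3. AUXILIARY PROBLEM AND ALGORITHM

In this section we solve an auxiliary problem, separate its dependence on $\tau$, and state the algorithm. Assumption 2.1 is in force. Since (5) is strict, we may enlarge $\mu$ slightly so that
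$$\mathcal H(A(u),A(v))<\mu\|u-v\|\qquad(u\ne v).\tag{3.1}$$
Put $\kappa=\xi\mu+\hat\gamma$. Fix $\ell\ge\beta\nu+\omega^2$ with $\ell>\hat\alpha$, and choose
$$0<\rho<\frac{2(\hat\alpha-\kappa)}{\ell^2-\kappa^2}.$$
Then $\rho\kappa<1$ and $0<1-2\rho\hat\alpha+\rho^2\ell^2<(1-\rho\kappa)^2$. Consequently
$$a:=\sqrt{1-2\rho\hat\alpha+\rho^2\ell^2}+\rho\hat\gamma>0,\qquad\theta:=a+\rho\xi\mu<1.$$

Given $u,y\in H$ and $w\in T(u)$, the auxiliary problem is to find $z$ with $b(u,z)<\infty$ and
$$\langle z-u+\rho N(w,y),\eta(v,z)\rangle+\rho b(u,v)-\rho b(u,z)\ge0,\qquad\forall v\in H.\tag{3.2}$$
Unlike in [8], the term $z-u$ is also paired with the kernel. We write $P_D$ for the metric projection onto $D$.

**THEOREM 3.1.** *Under Assumption* 2.1, *problem* (3.2) *has a unique solution $\Theta(u,y)$, independent of $w$, and*
$$\|\Theta(u,y)-\Theta(u',y')\|\le a\|u-u'\|+\rho\xi\|y-y'\|+c|\tau(u)-\tau(u')|,\tag{3.3}$$
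*where $c=\rho+\sqrt{2\rho}$. If $y\in A(u)$ and $u=P_D\Theta(u,y)$, then $(u,w,y)$ solves* (2.1) *for every $w\in T(u)$.*

*Proof.* Problem (3.2) says that $u-\rho F(u,y)\in z+\rho M_u(z)$. By (3), the resolvent $J_u=(I+\rho M_u)^{-1}$ is everywhere defined and single-valued, with
$$\|J_up-J_{u'}p'\|\le\|p-p'\|+\rho\hat\gamma\|u-u'\|+\rho|\tau(u)-\tau(u')|.\tag{3.4}$$
Thus $\Theta(u,y)=J_u(u-\rho F(u,y))$. By (2) and Lemma 2.1,
$$\|u-u'-\rho(F(u,y)-F(u',y))\|^2\le(1-2\rho\hat\alpha+\rho^2\ell^2)\|u-u'\|^2+2\rho|\tau(u)-\tau(u')|^2.$$
These two estimates and the Lipschitz bound in $y$ give (3.3).

Let $z=\Theta(u,y)$ and $u=P_Dz$. If $z\notin D$, then $\|u-x_0\|=R$ and $z=x_0+t(u-x_0)$ with $t>1$. Since $u-z=\rho(F(u,y)+m)$ for some $m\in M_u(z)$, condition (4) gives $(1-t)R^2\ge0$, a contradiction. Hence $z=u$, and (3.2) becomes (2.1). ∎

The last term of (3.3) may be large. To deal with it, we make $\tau(u)$ an independent variable. On $H\times H$ we use the metric
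$$d((u,y),(u',y'))=\max\{\|u-u'\|,\ \|y-y'\|/\mu\}.$$

**DEFINITION 3.1.** A *splitting* is a mapping $S:H\times H\times\mathbb R^k\to D$ such that
$$S(u,y,\tau(u))=P_D\Theta(u,y)\tag{3.5}$$
and, for some $q\in(0,1)$ and $K\ge0$,
$$\|S(u,y,s)-S(u',y',s')\|\le q\,d((u,y),(u',y'))+K|s-s'|.\tag{3.6}$$

**THEOREM 3.2.** *Under Assumption* 2.1 *a splitting exists. If $k=1$, $\tau(u)=\langle e,u\rangle$ for some $e\in H$, and* (3) *holds without the term containing $\tau$, then one may take*
$$S(u,y,s)=P_DJ_u\big(u-\rho F(u,y)-\rho(\langle e,u\rangle-s)e\big),\tag{3.7}$$
*with $q=\theta$ and $K=\rho\|e\|$.*

*Proof.* Choose $q\in(\theta,1)$. Define a Hilbert norm on $H\times H\times\mathbb R^k$ by
$$\|(u,y,s)\|_*^2=q\Big(a\|u\|^2+\frac{\rho\xi}{\mu}\|y\|^2+\frac{c^2}{q-\theta}|s|^2\Big).$$
Since $a+\rho\xi\mu+(q-\theta)=q$, the Cauchy–Schwarz inequality gives
$$a\|u\|+\rho\xi\|y\|+c|s|\le\|(u,y,s)\|_*.$$
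By (3.3), the mapping $(u,y,\tau(u))\mapsto\Theta(u,y)$ is 1-Lipschitz for this norm. Extend it by Lemma 2.3 and compose with $P_D$. This gives (3.5), and (3.6) follows from
$$\|(u,y,s)\|_*\le\sqrt{q\theta}\,\max\{\|u\|,\|y\|/\mu\}+c\sqrt{\frac q{q-\theta}}\,|s|.$$

In the linear case, $u\mapsto F(u,y)+\langle e,u\rangle e$ is $\hat\alpha$-strongly monotone by (2), and it is $\ell$-Lipschitz. The computation proving (3.3), now without the terms in $\tau$, gives (3.6) for the mapping (3.7). Identity (3.5) is immediate. ∎

Evaluating (3.7) means solving one problem of the form (3.2) and projecting onto a ball. For nonlinear $\tau$, the splitting comes in general from the extension theorem.

**Algorithm 3.1.** Let $k=1$, let $S$ be a splitting, and fix
$$\Lambda=\frac{2K}{1-q},\qquad0<\varepsilon\le\frac{1-q}{2(1+\omega\Lambda)}.\tag{3.8}$$
Choose $u_0\in D$, $w_0\in T(u_0)$ and $y_0\in A(u_0)$, and put $s_0=\tau(u_0)$. For $n=0,1,2,\ldots$, set
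$$u_{n+1}=S(u_n,y_n,s_n),\qquad s_{n+1}=(1-\varepsilon)s_n+\varepsilon\tau(u_{n+1}).$$
Then take any $w_{n+1}\in T(u_{n+1})$ and $y_{n+1}\in A(u_{n+1})$ with
$$\|w_{n+1}-w_n\|\le2\nu\|u_{n+1}-u_n\|,\qquad\|y_{n+1}-y_n\|\le\mu\|u_{n+1}-u_n\|.\tag{3.9}$$

*Remark 3.1.* The selections (3.9) are of Nadler's type [14] and exist by (1) and (3.1). If $\tau=0$, then $s_n=0$ for all $n$, and the step lengths decrease geometrically with ratio $q$.

## 4. EXISTENCE AND CONVERGENCE THEOREM

For $k\ge2$ we need to make Nadler's selections continuously over a cube of dimension $k-1$.

**LEMMA 4.1.** *Let $A$ satisfy* (3.1) *and have values of class $\mathcal C_k$. Let $X$ be a compact cube of dimension $k-1$. Suppose that $u,u',y:X\to H$ are continuous and $y(x)\in A(u(x))$ for all $x$. Then there is a continuous $y':X\to H$ with $y'(x)\in A(u'(x))$ and*
$$\|y'-y\|_\infty\le\mu\|u'-u\|_\infty.$$

*Proof.* For $k=1$ the cube is a point, and (3.1) suffices. Let $k\ge2$ and $u\ne u'$. By subdividing the segment from $u$ to $u'$ in $C(X,H)$, we may assume that $r:=\mu\|u'-u\|_\infty\le r_0$.

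The open ball $Y=\{h\in H:\|h\|<r\}$ is completely metrizable. Put
$$\Phi(x)=\big(A(u'(x))-y(x)\big)\cap Y.$$
These sets are closed in $Y$, and they are nonempty by (3.1). The mapping $\Phi$ is lower semicontinuous, being the intersection of an $\mathcal H$-continuous mapping with a fixed open set. By Definition 2.2, every nonempty intersection of $\Phi(x)$ with an open ball $V\subseteq Y$, including $V=Y$, is $(k-2)$-connected. Lemma 2.4 with $n=k-2$ gives a continuous selection $h$. Take $y'=y+h$. ∎

**THEOREM 4.1.** *Let Assumption* 2.1 *hold with $\tau:H\to\mathbb R^k$.*

(a) *If $A$ has values of class $\mathcal C_k$, then* (2.1) *has a solution with $u\in D$. For $k=1$ this places no restriction on the values of $A$.*

(b) *Let $k=1$. Then all sequences generated by Algorithm* 3.1 *converge strongly,*
$$u_n\to u,\qquad w_n\to w,\qquad y_n\to y,$$
*and $(u,w,y)$ solves* (2.1). *Moreover,*
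$$\sum_{n=0}^\infty\|u_{n+1}-u_n\|\le C:=\frac{4R(1+\omega K)}{1-q},\tag{4.1}$$
$$\min_{0\le j<n}\|u_j-P_D\Theta(u_j,y_j)\|\le\Big(1+\frac{\omega K}{\varepsilon}\Big)\frac Cn,\qquad n\ge1.\tag{4.2}$$

*Proof.* (a) Fix a splitting $S$. Choose $r>0$ with $\tau(D)\subseteq[-r,r]^k$, and put $X=[-r,r]^{k-1}$. Let $Z$ be the set of continuous mappings $z=(u,y):X\to D\times H$ such that $y(x)\in A(u(x))$ for all $x$. It contains constant mappings. Since the graph of $A$ is closed, $Z$ is complete for the metric
$$d_\infty(z,z')=\max_{x\in X}d(z(x),z'(x)).$$
For $z\in Z$ and $t\in[-r,r]$, put $(S_tz)(x)=S(u(x),y(x),(x,t))$. Call $z$ a *$t$-solution* if $u=S_tz$.

*Step 1: changing $t$.* Start from any $z^0=(u^0,y^0)\in Z$. Put $u^{j+1}=S_tz^j$, and use Lemma 4.1 to choose $y^{j+1}$ such that $z^{j+1}\in Z$ and
$$d_\infty(z^{j+1},z^j)=\|u^{j+1}-u^j\|_\infty.$$
By (3.6), each of these distances is at most $q$ times the preceding one. Hence $z^j$ converges to a $t$-solution at distance at most $\|u^0-S_tz^0\|_\infty/(1-q)$ from $z^0$.

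In particular, $t$-solutions exist. Put $K_1=K/(1-q)$. Then every $t$-solution lies within $K_1|t-t'|$ of some $t'$-solution.

*Step 2: steps proportional to the defect.* Put $K_2=1+\omega K_1$ and $t_0=-r$, and take a $t_0$-solution $z_0$. Given a $t_n$-solution $z_n=(u_n,y_n)$, define
$$g_n=\min_{x\in X}|\tau(u_n(x))-(x,t_n)|.$$
If $g_n=0$, then at a minimizing $x$ identity (3.5) gives $u_n(x)=P_D\Theta(u_n(x),y_n(x))$, and Theorem 3.1 yields a solution. So we may assume that all the $g_n$ encountered are positive. As long as $t_n<r$, put
$$t_{n+1}=\min\Big\{r,\ t_n+\frac{g_n}{2K_2}\Big\},$$
and choose a $t_{n+1}$-solution $z_{n+1}$ with
$$d_\infty(z_{n+1},z_n)\le K_1(t_{n+1}-t_n).\tag{4.3}$$

*Step 3: the process cannot reach $r$.* Suppose that it does so after finitely many steps. Define $f(x,t_n)=\tau(u_n(x))$ and interpolate linearly in $t$. This is a continuous mapping of $[-r,r]^k$ into itself, so it has a fixed point $(x,t)$ by Brouwer's theorem. If $t_n\le t\le t_{n+1}$, then (4.3) gives
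$$g_n\le|\tau(u_n(x))-f(x,t)|+|t-t_n|\le K_2(t_{n+1}-t_n)\le g_n/2,$$
a contradiction.

*Step 4: the limit.* We therefore have $t_{n+1}-t_n=g_n/(2K_2)$ for all $n$. It follows that $t_n$ increases to some $t\le r$ and that $g_n\to0$. By (4.3), $z_n$ converges in $Z$ to some $z=(u,y)$, which is a $t$-solution by (3.6). Uniform convergence gives
$$\min_{x\in X}|\tau(u(x))-(x,t)|=0.$$
At a minimizing $x$, identity (3.5) and Theorem 3.1 again yield a solution of (2.1).

(b) Now let $u_n,w_n,y_n,s_n$ be generated by Algorithm 3.1. Put
$$d_n=\|u_{n+1}-u_n\|,\qquad\Delta_n=s_{n+1}-s_n,\qquad q_1=\frac{1+q}2.$$
Then $K=(q_1-q)\Lambda$. From (3.6), (3.9) and the recursion for $s_n$,
$$d_{n+1}\le qd_n+(q_1-q)\Lambda|\Delta_n|,\tag{4.4}$$
$$|\Delta_{n+1}-\Delta_n|\le\varepsilon\big(|\Delta_n|+\omega d_{n+1}\big).\tag{4.5}$$

If $d_n>\Lambda|\Delta_n|$, then (4.4) gives $d_{n+1}\le q_1d_n$. Suppose instead that
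$$d_n\le\Lambda|\Delta_n|.\tag{4.6}$$
Then $d_{n+1}\le q_1\Lambda|\Delta_n|$. By (4.5) and (3.8),
$$|\Delta_{n+1}-\Delta_n|\le\varepsilon(1+\omega\Lambda)|\Delta_n|\le(1-q_1)|\Delta_n|.$$
So $\Delta_{n+1}$ has the same sign as $\Delta_n$ (both may vanish), and $|\Delta_{n+1}|\ge q_1|\Delta_n|$. Hence (4.6) holds at $n+1$ as well.

Let $n_0\le\infty$ be the first index at which (4.6) holds. Before $n_0$ the numbers $d_n$ decay geometrically, starting from $d_0\le2R$. From $n_0$ on, the sequence $s_n$ is monotone. It stays in the interval $\tau(D)$, whose length is at most $2\omega R$. Therefore
$$\sum_{n=0}^\infty d_n\le\frac{2R}{1-q_1}+2\omega R\Lambda=C,$$
which is (4.1).

By (3.9), the sequences $u_n,w_n,y_n$ converge. Their limits satisfy $w\in T(u)$ and $y\in A(u)$, since both graphs are closed. The numbers $e_n=|s_n-\tau(u_n)|$ satisfy $e_0=0$ and
$$e_{n+1}\le(1-\varepsilon)(e_n+\omega d_n),$$
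so $\sum e_n\le\omega C/\varepsilon$. By (3.5) and (3.6),
$$\|u_n-P_D\Theta(u_n,y_n)\|\le d_n+Ke_n.$$
Summing over $n$ gives (4.2). Letting $n\to\infty$ gives $u=P_D\Theta(u,y)$, and Theorem 3.1 applies. ∎

**COROLLARY 4.1.** *Assume* (HD) *and* (2.2). *Let $A$ have values of class $\mathcal C_k$. Suppose that the strong monotonicity inequality holds with a constant $\alpha'$ whenever $u_1-u_2$ lies in some fixed closed subspace of codimension $k$. If*
$$\xi\mu+\frac\gamma\sigma<\alpha'\qquad\text{and}\qquad\xi\mu_0+\frac\gamma\sigma<\alpha,\tag{4.7}$$
*then* (2.1) *has a solution. For $k=1$, Algorithm* 3.1 *with the explicit splitting* (3.7) *converges strongly to a solution.*

*Proof.* Lemma 2.2 and Remark 2.1(i), (iii) verify Assumption 2.1 with a linear $\tau$. Apply Theorems 3.2 and 4.1. ∎

*Remark 4.1.* (1) By Lemma 2.2, condition (2.3) implies (4.7) with $k=1$, $\alpha'=\alpha$ and $\mu_0=\mu$. So every problem covered by [8, Theorem 4.1] is covered here.

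(2) The case $\tau=0$ of Theorem 4.1 is a standard contraction argument, and we claim no novelty for it. Under (HD), the new range is $\xi\mu+\gamma/\sigma\ge\alpha$. There $\alpha$ restricts only the growth of $A$ and the size of $b$.

(3) Coercivity cannot be omitted. The inclusion $u\in\{u+1\}$ on $\mathbb R$ satisfies the other conditions with $\tau(u)=u$ and $\hat\alpha=2$.

## 5. SHARPNESS

For a bounded linear operator $G$ on $H$ and $0\le k<\dim H$, put
$$\alpha_{k+1}(G)=\sup_E\ \inf\{\|Gh\|:h\in E,\ \|h\|=1\},$$
where $E$ ranges over the closed subspaces of codimension at most $k$. This is the $(k+1)$st smallest singular value of $G$, in the max–min sense.

**THEOREM 5.1.** *Let $G$ be bounded, linear and invertible, and let $1\le k<\dim H$.*

(a) *If $0<\mu<\alpha_{k+1}(G)$, then* (1.1) *is solvable for every $\mu$-Lipschitz $A:H\to CB(H)$ with bounded range and values of class $\mathcal C_k$.*

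(b) *If $\mu>\alpha_{k+1}(G)$, then there is such an $A$, with compact values, for which* (1.1) *has no solution.*

*Proof.* Write $G=W|G|$ with $W$ orthogonal. For $t>0$ let $V_t$ be the spectral subspace of $|G|$ for $[0,t]$.

(a) Choose $\hat\alpha\in(\mu,\alpha_{k+1}(G))$. Then $\dim V_{\hat\alpha}\le k$. Otherwise $V_{\hat\alpha}$ would meet every subspace of codimension at most $k$ nontrivially, forcing $\alpha_{k+1}(G)\le\hat\alpha$. If $P$ is the projection onto $V_{\hat\alpha}$, then
$$\langle|G|h,h\rangle\ge\hat\alpha\|h\|^2-\hat\alpha\|Ph\|^2.$$
Apply Theorem 4.1 with $\eta(v,u)=v-u$, $b=0$, $T(u)=\{|G|u\}$, $N(w,y)=w-W^*y$ and $\tau=\sqrt{\hat\alpha}\,P$. Condition (4) follows from Remark 2.1(iii), with $\mu_0=\gamma_0=0$ and $\alpha=\|G^{-1}\|^{-1}$.

(b) Choose $t\in(\alpha_{k+1}(G),\mu)$. Then $\dim V_t\ge k+1$, since otherwise $E=V_t^\perp$ would give $\alpha_{k+1}(G)\ge t$. Take a $(k+1)$-dimensional subspace $Y$ of $WV_t$, with orthogonal projection $\Pi$ and unit sphere $\mathbb S^k$. We have $\|G^*p\|\le t\|p\|$ on $Y$, so $\|\Pi G\|\le t$.

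For $0<\epsilon<1$ put $g(r)=\epsilon\min\{(r-1+\epsilon)^+,\epsilon\}$. For $x\in Y$ define
$$\Psi(x)=\begin{cases}\mathbb S^k,&\|x\|\le1-\epsilon,\\ \{p\in\mathbb S^k:\ \angle(p,x)\ge g(\|x\|)\},&\|x\|>1-\epsilon.\end{cases}$$
Since $g(1)>0$, the mapping $\Psi$ has no fixed point.

Let $\|x\|,\|x'\|>1-\epsilon$. A plane rotation taking $x/\|x\|$ to $x'/\|x'\|$ moves each unit vector by at most $\|x-x'\|/(1-\epsilon)$. Changing the angle of the removed cap from $g(\|x\|)$ to $g(\|x'\|)$ changes the set by at most $\epsilon\|x-x'\|$ in the Hausdorff metric. If instead $\|x'\|\le1-\epsilon$, then
$$\mathcal H(\Psi(x),\Psi(x'))\le g(\|x\|)\le\epsilon\|x-x'\|.$$
Thus $\Psi$ is Lipschitz with constant $(1-\epsilon)^{-1}+\epsilon$.

For small $\epsilon$, the mapping $A(u)=\Psi(\Pi Gu)$ is therefore $\mu$-Lipschitz. If $Gu\in A(u)$, then $Gu\in Y$ would be a fixed point of $\Psi$. So (1.1) has no solution.

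It remains to check class $\mathcal C_k$ for $k\ge2$. An open ball of $H$ meets $\mathbb S^k$ in the empty set, the whole sphere, or an open cap, possibly the complement of a point. Caps and $\mathbb S^k$ are $(k-2)$-connected, so we need only consider a nonempty intersection of an open cap with a closed cap.

If their boundaries meet, stereographic projection from a common boundary point maps the intersection homeomorphically onto a convex set. If the boundaries are disjoint, a Möbius transformation makes them concentric, and the intersection becomes a ball or a spherical shell, possibly a punctured ball. The intersection is thus contractible or homotopy equivalent to $\mathbb S^{k-1}$. In either case it is $(k-2)$-connected. ∎

**EXAMPLE 5.1.** Let $\Omega\subset\mathbb R^d$ be a bounded domain and $H=L^2(\Omega)$. Let $\lambda_1<\lambda_2$ be the first two Dirichlet eigenvalues, with normalized eigenfunctions $\varphi_1,\varphi_2$. Let $j:H\to\mathbb R\cup\{+\infty\}$ be convex, lower semicontinuous and finite at some point of $H_0^1(\Omega)$. Consider the problem of finding $u\in H_0^1(\Omega)$ with $j(u)<\infty$ and $y\in A(u)$ such that
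$$\int_\Omega\nabla u\cdot\nabla(v-u)+j(v)-j(u)\ge\int_\Omega y(v-u),\qquad\forall v\in H_0^1(\Omega).$$

This is equivalent to (2.1) with $\eta(v,u)=v-u$, $N(w,y)=w-y$ and
$$Tu=\lambda_2u-(\lambda_2-\lambda_1)\langle u,\varphi_1\rangle\varphi_1,\qquad b(u,v)=\tfrac12\|\nabla v\|^2-\tfrac12\langle Tv,v\rangle+j(v),$$
where $b=+\infty$ for $v\notin H_0^1(\Omega)$. The quadratic part of $b$ is nonnegative, hence convex. Take $\tau(u)=\sqrt{\lambda_2-\lambda_1}\,\langle u,\varphi_1\rangle$.

Theorem 4.1 gives existence and convergence for every $\mu$-Lipschitz $A:H\to CB(H)$, local or not, with $\mu<\lambda_2$ and $\mu_0<\lambda_1$. The contraction argument needs $\mu<\lambda_1$; on an interval, $\lambda_2=4\lambda_1$. For $j=0$, the mapping
$$A(u)=\Psi\big(\lambda_1\langle u,\varphi_1\rangle\varphi_1+\lambda_2\langle u,\varphi_2\rangle\varphi_2\big),$$
with $Y=\operatorname{span}\{\varphi_1,\varphi_2\}$, shows that $\lambda_2$ cannot be increased.

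*Remark 5.1.* The order $1/n$ in (4.2) cannot be improved uniformly over problems with the same constants, when arbitrary Nadler selections are allowed. Take (1.1) with $H=\mathbb R$, $G=I$, $D=[-1,1]$ and
$$A(u)=\{P_D(u+\epsilon),\ P_D(u-\epsilon)\},\qquad\epsilon=\frac1{n+1}.$$
Assumption 2.1 holds with $\tau(u)=u$, $\hat\alpha=2$ and $\mu=1$, independently of $n$. Label the two values by their signs, and start at $u_0=0$.

Allow a method to move from any earlier pair $(u,y)$ to any point $u'$. Select $y'$ as follows:

- Change the label from $+$ to $-$ if $u'>0$ and $u'\ge u+\epsilon$.
- Change it from $-$ to $+$ if $u'<0$ and $u'\le u-\epsilon$.
- Otherwise keep the label.

In every case $|y'-y|\le|u'-u|$. By induction, after $n$ moves all pairs labeled $+$ have $u\le n\epsilon=1-\epsilon$, and all pairs labeled $-$ have $u\ge-1+\epsilon$. Each of them therefore satisfies $|u-y|\ge1/(n+1)$. For $u\in D$, the residual in (4.2) equals $\rho|u-y|$.

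*Remark 5.2.* We do not decide the endpoint $\mu=\alpha_{k+1}(G)$ of Theorem 5.1. For $k\ge2$, Theorem 4.1 asserts existence only.
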